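# How Much Do More Common Components Help? Minimax Rates for Partial Common Principal Components with Uncorrelated Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Summary:** In partial common principal component analysis, the $p\times p$ covariance matrices of $n$ subjects, each observed $T$ times, have $k$ eigenvectors in common. Wang et al. (2021) suggested that estimation can improve as $k$ grows and left the rate open. We determine it for conditionally independent sub-Gaussian observations with bounded covariance matrices, uncorrelated common eigenvalues and a fixed, sufficiently small identifiability margin. For $T\ge2$ and $n\gtrsim\log(pT)$, the minimax squared error, averaged over the common eigenvectors, is of order
$$\min\Big\{1,\ \frac{p}{nT}+\frac{p^2}{k\,nT^2}\Big\}.$$
The second term falls like $1/k$, and the gain ends when $k$ reaches the order of $p/T$. For fixed $T$, on the order of $p^2/k$ subjects are necessary and sufficient. When $k\le p/2$, the worst-estimated eigenvector gains nothing. The lower bounds hold for Gaussian data. The matching estimator needs no eigengap in the mean covariance matrix, but takes exponential time.

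**Key words:** Common eigenvectors; High dimension; Minimax lower bound; Semiparametric.

## 1. Introduction

Flury (1984) modeled several covariance matrices as having one eigenbasis. In partial common principal component analysis (PCPCA; Flury, 1987), only $k$ of the $p$ eigenvectors are common. Wang et al. (2021) studied PCPCA with $n$ subjects and $T$ observations per subject. Their estimator is consistent for fixed $p$, wherever the common eigenvalues lie in each subject's spectrum. They argued that a larger $k$ can speed convergence, saw a slight effect in simulations, and left the dependence of the rate on $p$ and $k$ open.

Minimax theory has since developed for related models with low-rank signals. Shi and Al Kontar (2024) treated personalized PCA, and Yang and Ma (2025) treated the joint and individual variation model. Song et al. (2026) found an unavoidable second-order term in the two-view version of the latter model. For a fully shared subspace, Agterberg (2026) obtained an optimal error per shared direction that does not depend on the number of directions. These results use a gap between a low-rank signal and noise, which PCPCA does not provide.

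The extreme values of $k$ have analogues elsewhere. Our rate at $k=1$ resembles the two-term rate for singular subspaces of Cai and Zhang (2018). The case $k=p$ resembles independent component analysis, whose sample complexity is linear in the dimension (Auddy and Yuan, 2023). We know of no earlier result that determines how the error in PCPCA varies with $k$.

In this paper, we prove matching bounds for the accuracy metric of Wang et al. (2021), for every possible $k$ and with no logarithmic loss. We assume sub-Gaussian data, uncorrelated common eigenvalues, a fixed identifiability margin, $T\ge2$ and $n\gtrsim\log(pT)$. Each eigenvector carries the usual error $p/(nT)$. There is also a second-order error $p^2/(nT^2)$, but it is a *total* over all $k$ eigenvectors. The reason is that a common eigenvector is hard to separate only from directions whose variance moves with its eigenvalue across subjects. Only $O(p)$ such dimensions are available to all $k$ eigenvectors together.

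Section 2 gives the model. Section 3 presents the lower bound and the estimator, and Section 4 discusses what remains open. Proofs are in the Supporting Information.

## 2. Model and assumptions

Subjects $i=1,\dots,n$ are independent and identically distributed. Subject $i$ has a random distribution $F_i$ on $\mathbb R^p$, $p\ge2$, with mean zero and covariance $\Sigma_i$. Given $F_i$, the observations $y_{i1},\dots,y_{iT}$ are independent draws from $F_i$. The PCPCA model is
$$\Sigma_i=\sum_{j=1}^k\lambda_{ij}\gamma_j\gamma_j^\top+\Psi_i,\qquad \Psi_i\Gamma=0,\tag{1}$$
where $\Gamma=(\gamma_1,\dots,\gamma_k)$ is nonrandom with orthonormal columns. The number $k\in\{1,\dots,p-2,p\}$ is known. We drop the index $i$ for a generic subject, and $\|\cdot\|$ denotes the Euclidean or operator norm.

For a unit vector $v$, define
$$D(v)=E\|(I-vv^\top)\Sigma v\|^2=E\min_{t\in\mathbb R}\|(\Sigma-tI)v\|^2 .$$
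This is an unnormalized population version of the deviation from commonality metric of Wang et al. (2021).

**Assumption M** (with constants $0<\delta\le1$ and $\kappa\ge2$):

1. The eigenvalues $\lambda_1,\dots,\lambda_k$ are pairwise uncorrelated.
2. Almost surely, $\|\Sigma\|\le1$ and $E[\exp\{(v^\top y)^2/\kappa^2\}\mid F]\le2$ for all unit $v$.
3. $D(v)\ge\delta\min_j\{1-(v^\top\gamma_j)^2\}$ for all unit $v$.

Condition 1 weakens the independence required in Assumption A(2) of Wang et al. (2021). Condition 3 says quantitatively that there are no other common eigenvectors, and we call $\delta$ the identifiability margin. The eigenvalues of $E\Sigma$ may be tied, and $\Psi$ may depend on the $\lambda_j$.

An estimator $\widehat\Gamma$ consists of $k$ unit vectors. Its error on $\gamma_j$ is
$$e_j=1-\max_l|\gamma_j^\top\widehat\gamma_l|,$$
which is half the squared distance from $\gamma_j$ to the nearest $\pm\widehat\gamma_l$. For $1\le r\le k$, let $L_r$ be the average of the $r$ largest $e_j$. Thus $L_1$ is the worst error, and $1-L_k$ is the accuracy metric of Wang et al. (2021). The minimax risk is
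$$R_r=\inf_{\widehat\Gamma}\ \sup\ E L_r,$$
with the supremum over all laws satisfying (1) and Assumption M. Requiring $\widehat\Gamma$ to be orthonormal changes $R_r$ by at most a factor of 16 (Section S1).

## 3. Estimation

### 3.1 *A lower bound*

**THEOREM 1:** *There are universal constants $c,\delta_0>0$ such that, for $\delta\le\delta_0$, all $n,T\ge1$ and all $1\le r\le k$,*
$$R_r\ge c\min\Big\{1,\ \frac{p}{nT}+\frac{(p-k)^2}{r\,nT^2}\Big\}.$$
*The bound holds even if the data are conditionally Gaussian, the $\lambda_j$ are independent, $I/8\preceq\Sigma\preceq I$, and $E\Sigma$ has distinct eigenvalues.*

The bound therefore applies under Assumption A of Wang et al. (2021).

For the second term, we place each of $r$ common eigenvectors in its own block of dimension about $(p-k)/r$, and scale the whole block by that eigenvector's eigenvalue. The individual-specific part is built from a truncated inverse Wishart matrix that couples all the blocks. A subject then carries Fisher information $O\{T^2/(p-k)\}$ about a rotation within a block. This is much less than the order $T$ that a known individual-specific part would give.

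### 3.2 *An estimator that attains the bound*

Write $f(v)=v^\top\Sigma v$ and
$$M_v=E[\{f(v)-Ef(v)\}\Sigma].$$
These matrices are analogous to the cumulant matrices of Cardoso and Souloumiac (1993). Every $\gamma_j$ is an eigenvector of every $M_v$. We first use the $M_v$ to confine each $\gamma_j$ to a subspace. We then use the deviation from commonality, which is much noisier to estimate, only within these subspaces.

Set
$$\alpha=\delta/16,\quad \beta=\alpha^2/8,\quad \rho=\beta/8,\quad s=\sqrt\delta\,\rho/8,\quad \eta=s^2,$$
$$\sigma^2=\frac{1+p/T}{nT},\qquad d_0=c_1/\sigma^2 .$$
The small constant $c_1$ and the large constant $B$ below depend only on $(\delta,\kappa)$. For unit vectors, let $d(u,v)=\min(\|u-v\|,\|u+v\|)$. Fix an $\eta$-net $\mathcal N$ of the unit sphere with at most $(3/\eta)^p$ points.

Form three disjoint groups of $\lfloor n/3\rfloor$ subjects, and let $\operatorname{ave}_g$ denote the average over group $g$. Let $S_i'$ and $S_i''$ be the averages of $y_{it}y_{it}^\top$ over two disjoint sets of $\lfloor T/2\rfloor$ time points. For $w\in\mathcal N$, put
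$$H_i(w)=S_i'\,\mathbf 1\{\|S_i'\|\le B(1+p/T),\ w^\top S_i'w\le B\},$$
$$a_i(w)=w^\top H_i(w)w,\qquad W_i(w)=H_i(w)-a_i(w)I .$$

**Algorithm 1.**

**Step 1: Find subspaces and candidates.**

1. For $w\in\mathcal N$, compute $\widehat M_w=\operatorname{ave}_1[\{a_i(w)-\operatorname{ave}_1a_i(w)\}S_i'']$.
2. If $w^\top\widehat M_ww\ge2\alpha$, let $V(w)$ be the span of the eigenvectors of $\widehat M_w$ with eigenvalue at least $\beta$. Otherwise let $V(w)=\mathbb R^p$.
3. Call $w$ admissible if $\dim V(w)\le d_0$ and $\|(I-ww^\top)\widehat M_uw\|\le3\eta$ for all $u\in\mathcal N$. Let $\mathcal A$ be a maximal set of admissible points with pairwise distances $d>s$.

**Step 2: Screen the candidates.**

1. Keep $w\in\mathcal A$ if $\widehat D(w)=\operatorname{ave}_2\,w^\top W_i(w)S_i''w$ is at most $16\eta$.
2. Let $\mathcal B$ be a maximal set of kept points with pairwise distances $d>1/2$. If it has more than $k$ points, retain any $k$.

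**Step 3: Refine.** For $w\in\mathcal B$, let
$$\widehat U_w(v)=\operatorname{ave}_3W_i(w)\{(w^\top v)S_i''v-(w^\top S_i''v)v\}.$$
Minimize $\|P_{V(w)}\widehat U_w(v)\|$ over unit $v\in V(w)$ with $w^\top v\ge1/2$, where $P_V$ is the projection onto $V$. If there is no such $v$, use $w$.

**Output:** The resulting vectors, padded to $k$ with arbitrary unit vectors.

**THEOREM 2:** *Assume model (1) and Assumption M. There are constants $B,c_1,C$, depending only on $(\delta,\kappa)$, such that if $T\ge2$ and $n\ge C\log(pT)$, then Algorithm 1 satisfies*
$$EL_r\le C\Big(\frac{p}{nT}+\frac{p^2}{r\,nT^2}\Big)\qquad\text{for every }1\le r\le k .$$

**COROLLARY 1:** *Let $\delta\le\delta_0$, $T\ge2$ and $n\ge C\log(pT)$. If $r=k$, or if $r\le k\le p/2$, then*
$$R_r\asymp\min\Big\{1,\ \frac{p}{nT}+\frac{p^2}{r\,nT^2}\Big\},$$
*with constants depending only on $(\delta,\kappa)$.*

For $k\le p/2$ the corollary is immediate, since $p-k\ge p/2$. For $r=k>p/2$, the second term is at most the first.

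Taking $r=k$ confirms the suggestion of Wang et al. (2021) in the minimax sense and shows its limit: additional common components help only until $kT$ is of order $p$. For fixed $T\ge2$, a small average error $\epsilon$ requires $n\asymp p^2/(k\epsilon)$ subjects, and this many suffice. Taking $r=1$ shows that the worst error has the same order for every $k\le p/2$.

### 3.3 *Computational complexity*

Algorithm 1 searches a net whose size is exponential in $p$, and its tuning uses $(\delta,\kappa)$. It serves to show that the lower bound is attained, and we do not propose it for routine use. The computational barrier found by Auddy and Yuan (2023) in independent component analysis suggests that fast methods may need more subjects when $k$ is large. We do not prove this.

## 4. Discussion

Under the conditions of Corollary 1, the benefit of additional common components is that a fixed second-order error is divided among more eigenvectors. It improves their average accuracy. For $k\le p/2$, it leaves the worst error unchanged.

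Several questions remain. We have not optimized the dependence on $\delta$. When $r<k$ and $p-k=o(p)$, our two bounds need not match. Uncorrelatedness is used only in Lemma 3, and we do not know whether the same rate holds for arbitrarily correlated eigenvalues. Serially dependent observations are not covered.

## Supporting Information

### S1. An equivalent loss

Let $\ell_r^2(\Gamma,\Gamma')$ be the minimum, over permutations $\pi$, of the average of the $r$ largest values of $d^2(\gamma_j,\gamma'_{\pi(j)})$. Then $\ell_r$ satisfies the triangle inequality, and
$$2L_r\le\ell_r^2(\Gamma,\widehat\Gamma)\le8L_r.\tag{2}$$
The left inequality holds because $2e_j=\min_ld^2(\gamma_j,\widehat\gamma_l)$. For the right inequality, the $\gamma_j$ with $2e_j<1/2$ have distinct nearest columns, since the $\gamma_j$ are $\sqrt2$ apart. Extend this matching to a permutation. Each remaining index has $d^2\le2\le8e_j$.

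By (2), replacing $\widehat\Gamma$ with an $\ell_r$-nearest orthonormal matrix multiplies $L_r$ by at most 16.

### S2. Proof of Theorem 1

Constants in this section are universal. Put $q=p-k$, so that $q=0$ or $q\ge2$. Let $\Gamma_\perp$ complete $\Gamma$ to an orthogonal matrix.

**LEMMA 1:** *Let $\Delta$ be a random symmetric matrix with $I/4\preceq\Delta\preceq I/2$ and $\Delta\gamma_j=\lambda_j\gamma_j$, where the $\lambda_j$ are independent and uniform on $\{1/4,1/2\}$. Let $\Phi$ be an independent symmetric $q\times q$ matrix with spectrum in $[1/2,2]$, whose law is invariant under orthogonal conjugation. Suppose its traceless part $\Phi_0$ satisfies $E\|\Phi_0\|_F^2\ge c_*q$. Then Gaussian data with covariance*
$$\Sigma=\Delta^{1/2}(\Gamma\Gamma^\top+\Gamma_\perp\Phi\Gamma_\perp^\top)\Delta^{1/2}\tag{3}$$
*satisfy (1), $I/8\preceq\Sigma\preceq I$, and Assumption M with $\kappa=2$ and a margin depending only on $c_*$.*

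*Proof.* Only the margin needs proof. For a unit $v$, let $t_j=(v^\top\gamma_j)^2$ and $A=\sum_jt_j$. If $A>0$, then
$$D(v)\ge E\min_t\sum_jt_j(\lambda_j-t)^2=\frac1{2A}\sum_{j,l}t_jt_lE(\lambda_j-\lambda_l)^2\ge\frac{A-\max_jt_j}{64}.$$
The resulting bound is trivial if $A=0$. It settles the case $q=0$, where $A=1$.

For $q\ge2$, invariance gives $E(\Phi_0\mid\operatorname{tr}\Phi)=0$ and
$$E(z^\top\Phi_0x)^2=\tau\{\|z\|^2\|x\|^2+(1-2/q)(z^\top x)^2\},\qquad\tau=\frac{E\|\Phi_0\|_F^2}{(q-1)(q+2)}.$$
The vector $(I-vv^\top)\Sigma v$ is a function of $(\Delta,\operatorname{tr}\Phi)$ plus $N\Phi_0x$, where
$$N=(I-vv^\top)\Delta^{1/2}\Gamma_\perp,\qquad x=\Gamma_\perp^\top\Delta^{1/2}v .$$
Here $\|N\|_F^2\ge(q-1)/4$ and $\|x\|^2\ge(1-A)/4$. Hence $D(v)\ge E\|N\Phi_0x\|^2\ge c_*(1-A)/32$. The two bounds together give $D(v)\gtrsim1-\max_jt_j$. ∎

**The term $p/(nT)$.** Since $L_r\ge L_k$, it suffices to take $r=k$. Let $\Gamma_0$ be the first $k$ columns of $I$. Apply Lemma 1 with $\Delta=I/2$ on the complement of $\Gamma_0$. Take $\Phi$ to be a uniformly rotated diagonal matrix with $\lfloor q/2\rfloor$ entries equal to 2 and the rest equal to 1. Our hypotheses are rotations of this law.

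Put $k_1=\min(k,\lfloor p/2\rfloor)\ge k/3$ and $p_1=p-k_1$. At least half of all $p_1\times k_1$ sign matrices have norm at most $C\sqrt{p_1}$. A Hamming ball of radius $p_1k_1/4$ contains at most a fraction $e^{-p_1k_1/8}$ of all sign matrices. Greedy selection and rescaling therefore give, for any $0<t\le1/10$, a family of $K\ge2$ matrices $X$ with
$$\log K\ge cpk,\qquad\|X\|\le t,\qquad\|X-X'\|_F^2\ge ckt^2\quad(X\ne X').$$

Let $O_X=\exp(A_X)$, where $A_X=\begin{pmatrix}0&-X^\top\\X&0\end{pmatrix}$. The power series gives
$$\|O_X-O_{X'}-(A_X-A_{X'})\|_F\le(e^t-1)\|A_X-A_{X'}\|_F .$$
Restricting to the first $k_1$ columns shows that $\|(O_X-O_{X'})\Gamma_0\|_F\ge\|X-X'\|_F/2$. Since $\|O_X-I\|\le t$, no permutation or sign change improves the matching of columns. Thus $\ell_k^2(O_X\Gamma_0,O_{X'}\Gamma_0)\ge ct^2$.

Condition on the unrotated covariance matrices, whose spectra lie in $[1/8,1]$. By convexity, the Kullback–Leibler divergence between two hypotheses is at most $CnT\|O_X-O_{X'}\|_F^2\le CnTkt^2$. With $t^2=c\min\{1,p/(nT)\}$, this is at most $(\log K)/4$. Fano's inequality, or Pinsker's inequality for two hypotheses if $K<16$, bounds the testing error below by a constant. By (2), $R_r\ge ct^2$.

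**An information bound.** Let $q\ge10$, $b=100q$ and $\nu=b+q+1$. Let $\Omega=G^\top G/b$, where $G$ is a $\nu\times q$ standard Gaussian matrix. The singular values of $G$ lie in $\sqrt\nu\pm2\sqrt q$ with probability at least $1-2e^{-q/2}$ (Davidson and Szarek, 2001). The event $\mathcal G=\{I/2\preceq\Omega\preceq2I\}$ therefore has at least this probability. Write $E_{\mathcal G}$ for expectation given $\mathcal G$.

**LEMMA 2:** *Given $\mathcal G$, the matrix $\Phi=\Omega^{-1}$ meets the conditions of Lemma 1 with a universal $c_*$. Given $\Omega$, let $Z$ have $T$ independent $N(0,\Omega^{-1})$ columns, and put $\zeta=Z^\top(\Omega-I)u$ for a fixed unit vector $u$. Then*
$$J:=E_{\mathcal G}\|E_{\mathcal G}(\zeta\mid Z)\|^2\le CT^2/q .$$

*Proof.* On $[1/2,2]$, inversion shrinks distances by at most a factor of 4. Hence $\|\Phi_0\|_F^2\ge\sum_{a\ne a'}\Omega_{aa'}^2/16$ on $\mathcal G$. We have $E\Omega_{12}^2=\nu/b^2$ and $E\Omega_{12}^4\le9\nu^2/b^4$, so Cauchy–Schwarz gives $E(\Omega_{12}^2\mathbf 1_{\mathcal G})\ge\nu/(2b^2)$. This proves the first claim.

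We first bound the information without conditioning on $\mathcal G$. Put $N=\nu+T$. By Wishart conjugacy,
$$Y:=E(\Omega\mid Z)Z=NZ(bI+Z^\top Z)^{-1}.$$
Let $x_1,\dots,x_T$ be the eigenvalues of $Z^\top Z(bI+Z^\top Z)^{-1}$. Then
$$\operatorname{tr}(Z^\top Y)=N\sum_tx_t,\qquad\|Y\|_F^2=\frac{N^2}b\sum_tx_t(1-x_t).$$
Since $E\operatorname{tr}(Z^\top Y)=E\operatorname{tr}(Z^\top\Omega Z)=qT$, Jensen's inequality gives $E\|Y\|_F^2\le qT(N-q)/b$. Also $E\Omega^{-1}=I$, so $E\|Z\|_F^2=qT$. It follows that $E\|Y-Z\|_F^2\le qT(T+1)/b$. By rotation invariance,
$$J_0:=E\|E(\zeta\mid Z)\|^2\le T(T+1)/b .$$

Given $\Omega$, the entries of $\zeta$ are independent centered normals with variance at most $u^\top\Omega u+u^\top\Omega^{-1}u$. These two terms have laws $\chi^2_\nu/b$ and $b/\chi^2_{b+2}$, so $E\|\zeta\|^4\le CT^2$.

Put $\pi=P(\mathcal G\mid Z)$. Splitting according to whether $\pi\ge1/2$, and using conditional Cauchy–Schwarz, gives
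$$P(\mathcal G)J=E\frac{\|E(\zeta\mathbf 1_{\mathcal G}\mid Z)\|^2}{\pi}\le4J_0+4E(\|\zeta\|^2\mathbf 1_{\mathcal G^c})+E(\|\zeta\|^2\mathbf 1_{\pi<1/2}).$$
Since $P(\pi<1/2)\le2P(\mathcal G^c)$, the last two terms are at most $CTe^{-q/4}$. ∎

**The term $q^2/(rnT^2)$.** If $q<10rT$, this term is at most $10p/(nT)$ and is already covered. So assume $q\ge10rT$, and put $m=\lfloor q/r\rfloor$.

Choose orthogonal subspaces $V_1,\dots,V_k$, of dimension $m+1$ for $j\le r$ and dimension 1 for $j>r$. Let $\Delta$ equal $\lambda_jI$ on $V_j$ and $I/2$ on the remaining space. For $j>r$, let $\gamma_j$ span $V_j$. For $j\le r$, take an orthonormal basis $u_{j0},\dots,u_{jm}$ of $V_j$ and set
$$\gamma_j(\omega)=\sqrt{1-m\theta^2}\,u_{j0}+\theta\sum_{a=1}^m\omega_{ja}u_{ja},\qquad\omega\in\{-1,1\}^{rm},$$
where $m\theta^2\le1/4$. Use (3) with $\Phi$ from Lemma 2. Then $\ell_r^2\{\Gamma(\omega),\Gamma(\omega')\}$ is $4\theta^2/r$ times the Hamming distance between $\omega$ and $\omega'$.

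Reveal $\Delta$ to the estimator. Its law does not involve $\omega$, and it is independent of $X=\Delta^{-1/2}(y_1,\dots,y_T)$. Given $\Omega$, the columns of $X$ have precision matrix $\Gamma\Gamma^\top+\Gamma_\perp\Omega\Gamma_\perp^\top$.

Changing one sign rotates the law of $X$ through the angle $\phi=2\arcsin\theta$. The plane of rotation is spanned by $\gamma_j$ and a unit vector $\Gamma_\perp u\in V_j$. Given $\Omega$, the score for this rotation is $\gamma_j^\top X\zeta$, with $Z=\Gamma_\perp^\top X$ in the definition of $\zeta$. The matrix $\Gamma^\top X$ is standard Gaussian and independent of $(\Omega,Z)$. The observed score is therefore $\gamma_j^\top XE_{\mathcal G}(\zeta\mid Z)$, whose variance is $J$.

The information is constant along the rotation. Hence the squared Hellinger distance $\int(\sqrt{dP}-\sqrt{dP'})^2$ between neighboring hypotheses, for $n$ subjects, is at most
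$$n\phi^2J/4\le Cn\theta^2T^2/q .$$
Take $\theta^2=\min\{1/(4m),\,cq/(nT^2)\}$, so that this is at most 1. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then says that every estimator of $\omega$ has maximal expected Hamming error at least $crm$. Apply it to the $\ell_r$-nearest hypothesis and use (2). This gives
$$R_r\ge cm\theta^2\ge c'\min\{1,\,q^2/(rnT^2)\}.$$

**Distinct mean eigenvalues.** For each of the finitely many hypotheses, extend $\Gamma$ to an eigenbasis of $E\Sigma$. Let $A$ be diagonal in that basis, with distinct entries in $[1/8,1]$, and replace $\Sigma$ by $(1-t)\Sigma+tA$. For small $t>0$, the mean has distinct eigenvalues. By Minkowski's inequality, the square root of the margin is at least $(1-t)\sqrt\delta-t$. The law of the data converges in total variation as $t\to0$. The lower bounds therefore persist after halving $\delta_0$. ∎

### S3. Proof of Theorem 2

Constants now depend only on $(\delta,\kappa)$. Put $\varepsilon^2=p/(nT)$. Since $L_r\le1$, we may assume that $\varepsilon^2+p^2/(knT^2)$ is below a small constant. Then $\varepsilon$ and $\sigma$ are both small.

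We use the elementary facts
$$u^\top M_vu=\operatorname{Cov}\{f(u),f(v)\},\qquad\|M_v\|\le1,\qquad\|M_u-M_v\|\le2d(u,v),$$
$$\frac\delta2\min_jd^2(v,\gamma_j)\le D(v)\le\min_jd^2(v,\gamma_j).\tag{4}$$

#### S3.1 *Two dimension bounds*

Set $d_j=p$ if $\operatorname{Var}\lambda_j\le4\alpha$. Otherwise let $d_j$ be the number of eigenvalues of $M_{\gamma_j}$ that are at least $\beta/2$.

**LEMMA 3:** *For each $j$, $E(\Sigma-\lambda_jI)^2\succeq\delta(I-\gamma_j\gamma_j^\top)$. Moreover, $\sum_jd_j\le Cp$.*

*Proof.* Let $h\perp\gamma_j$ be small and put $v=(1-\|h\|^2)^{1/2}\gamma_j+h$. Then $E\|(\Sigma-\lambda_jI)h\|^2\ge D(v)\ge\delta\|h\|^2$, which proves the first claim.

In particular, $E(\lambda_l-\lambda_j)^2\ge\delta$ for $l\ne j$. Two uncorrelated eigenvalues with variances at most $4\alpha=\delta/4$ thus have means at least $\sqrt{\delta/2}$ apart. At most $1+\sqrt{2/\delta}$ indices have such small variance.

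For the other indices, apply Bessel's inequality to each entry of $\Sigma$, using the orthogonal variables $\lambda_j-E\lambda_j$. Their variances are at most 1, so
$$\sum_j\|M_{\gamma_j}\|_F^2\le E\|\Sigma\|_F^2\le p .$$
These indices contribute at most $4p/\beta^2$ to $\sum_jd_j$. ∎

The next lemma limits the number of false candidates. It uses the weighted Cauchy–Schwarz device of Barnum and Knill (2002).

**LEMMA 4:** *Let $v_1,\dots,v_N$ be unit vectors and $G_{ab}=\operatorname{Cov}\{f(v_a),f(v_b)\}$. If $G_{aa}\ge\alpha$ for all $a$ and $G_{ab}\le\alpha^2/2$ for $a\ne b$, then $N\le2p/\alpha^2$.*

*Proof.* Let $Q=\sum_av_av_a^\top$, with negative powers taken on its range, and put $P_{ab}=(v_a^\top Q^{-1/2}v_b)^2$. Then
$$\sum_{a,b}P_{ab}=\operatorname{tr}Q=N,\qquad\sum_aP_{aa}\le\sum_av_a^\top Q^{-1}v_a\le p .$$
Put $\Sigma^\circ=\Sigma-E\Sigma$ and $X=\sum_a(v_a^\top\Sigma^\circ v_a)v_av_a^\top$. We have
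$$E\|Q^{-1/4}XQ^{-1/4}\|_F^2=\sum_{a,b}G_{ab}P_{ab}\le p+\alpha^2N/2,$$
$$\|Q^{1/4}\Sigma^\circ Q^{1/4}\|_F^2\le\|Q^{1/2}\Sigma^\circ\|_F^2\le N .$$
Cauchy–Schwarz gives $\alpha N\le E\operatorname{tr}(X\Sigma^\circ)\le\{N(p+\alpha^2N/2)\}^{1/2}$. Squaring proves the claim. ∎

#### S3.2 *Concentration*

Let $\mathcal F$ be generated by all the $F_i$, and $\mathcal F'$ by all the $F_i$ and $S_i'$. Write $f_i(w)=w^\top\Sigma_iw$.

**LEMMA 5:** *For $B$ large enough, the following hold in each group.*

*(a) Let $u_i,v_i$ be $\mathcal F'$-measurable and $b_i=\|u_i\|\|v_i\|$. Given $\mathcal F'$, with probability at least $1-2e^{-x}$,*
$$|\operatorname{ave}u_i^\top(S_i''-\Sigma_i)v_i|\le C\Big\{\Big(\frac{x\operatorname{ave}b_i^2}{nT}\Big)^{1/2}+\frac{x\max_ib_i}{nT}\Big\}.$$

*(b) Fix $w$, and let $u_i,v_i$ be $\mathcal F$-measurable with norms at most 1. With probability at least $1-4e^{-cnT}$,*
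$$|\operatorname{ave}u_i^\top\{H_i(w)-\Sigma_i\}v_i|\le\eta/8 .$$

*(c) With probability at least $1-Ce^{-cn}$, the averages of $\Sigma_i$, $\Sigma_i^2$ and $f_i(w)\Sigma_i$ are within $\eta/12$ of their expectations in operator norm, for all unit $w$.*

*Proof.* Part (a) is Bernstein's inequality for the conditionally independent sub-exponential variables $(u_i^\top y_{it})(v_i^\top y_{it})$ (Vershynin, 2018, Theorem 2.8.1).

For (b), condition on $\mathcal F$. Bernstein's inequality on a $1/4$-net shows that $S_i'$ is truncated with probability at most $4e^{-cBT}$. Let $X_i=u_i^\top\{H_i(w)-\Sigma_i\}v_i$. By Cauchy–Schwarz, $|EX_i|\le Ce^{-cBT/2}\le\eta/16$. Under truncation $|X_i|\le1$, so
$$P(|X_i|>t)\le6\exp\{-cT\min(t,t^2)\}.$$
Thus $X_i\mathbf 1_{|X_i|\le1}$ has sub-Gaussian norm $O(T^{-1/2})$, and $X_i\mathbf 1_{|X_i|>1}$ has sub-exponential norm $O(T^{-1})$. Center these two parts and apply Hoeffding's and Bernstein's inequalities, respectively.

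For (c), we use the matrix Rademacher bound (Tropp, 2015, Theorem 4.1.1). For independent signs $\epsilon_i$ and symmetric $A_i$ with $\|A_i\|\le1$, it gives
$$E\|\operatorname{ave}\epsilon_iA_i\|\le C\{\log(2p)/n\}^{1/2}.$$
After symmetrization, this bounds the first two expected deviations. The third deviation is $\sup_{u,w}|\operatorname{ave}f_i(u)f_i(w)-Ef(u)f(w)|$. Write $4ab=(a+b)^2-(a-b)^2$ and apply the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) to reduce it to the same bound. Since $n\ge C\log p$, the bounded differences inequality completes the proof. ∎

Define $\widetilde M_w$ and $\widetilde U_w$ by replacing $S_i''$ with $\Sigma_i$ in $\widehat M_w$ and $\widehat U_w$. Every $\gamma_j$ is an exact eigenvector of $\widetilde M_w$. Let $\xi=\max_{w\in\mathcal N}\|\widehat M_w-\widetilde M_w\|$. Part (a), with $b_i\le B$ and a union bound over $e^{Cp}$ net points, gives
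$$E\xi^2\le C\varepsilon^2,\qquad P(\xi>\eta/2)\le2e^{-cnT}.\tag{5}$$

Let $\mathcal E$ be the event that (c) holds in all groups, that $\|\operatorname{ave}_3S_i'\|\le2$, and that for all $w\in\mathcal N$ and $j\le k$,
$$\|\widehat M_w-M_w\|\le\eta,\qquad\|\widetilde M_w-M_w\|\le\eta,\tag{6}$$
$$\big\|\operatorname{ave}_3W_i(w)(\Sigma_i-\lambda_{ij}I)-E\{\Sigma-f(w)I\}(\Sigma-\lambda_jI)\big\|\le\eta.\tag{7}$$

To check (6), write $\widetilde M_w=\operatorname{ave}_1a_i(w)(\Sigma_i-\operatorname{ave}_1\Sigma_i)$. Replacing $a_i(w)$ with $f_i(w)$ costs at most $\eta/4$, by (b) on a $1/4$-net. Passing to expectations costs at most $\eta/4$, by (c). Then use (5). For (7), the same two replacements cost at most $\eta/2$ and $\eta/3$. The bound on $\operatorname{ave}_3S_i'$ follows from Bernstein's inequality on a net.

All these union bounds have $e^{Cp}$ terms, and $p/(nT)$ is small. Since $n\ge C\log(pT)$,
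$$P(\mathcal E^c)\le Ce^{-cn}\le C\varepsilon^2.\tag{8}$$

#### S3.3 *The subspaces and candidates*

Work on $\mathcal E$. We claim that every $w\in\mathcal N$ with $d(w,\gamma_j)\le\rho$ satisfies
$$\dim V(w)\le d_j,\qquad\operatorname{dist}\{\gamma_j,V(w)\}\le\xi/\beta\le\rho.\tag{9}$$
By (6),
$$|w^\top\widehat M_ww-\operatorname{Var}\lambda_j|\le\eta+4\rho\le\alpha,\qquad\|\widehat M_w-M_{\gamma_j}\|\le\eta+2\rho<\beta/2 .$$
If $\operatorname{Var}\lambda_j>4\alpha$, then $V(w)$ is the spectral subspace, and Weyl's inequality bounds its dimension by $d_j$. Otherwise $d_j=p$.

For the distance, suppose $V(w)\ne\mathbb R^p$. Then $\operatorname{Var}\lambda_j\ge\alpha$, so $\widetilde M_w\gamma_j=\mu\gamma_j$ with $\mu\ge\alpha-\eta-2\rho\ge2\beta$. Since $\|(\widehat M_w-\mu I)\gamma_j\|\le\xi\le2\eta$, claim (9) follows.

A net point $w$ within $\eta$ of $\gamma_j$ has $\|(I-ww^\top)\widehat M_uw\|\le3\eta$ for all $u\in\mathcal N$. By (9), it is admissible when $d_j\le d_0$. Hence
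$$d_j\le d_0\quad\Longrightarrow\quad\text{some }w\in\mathcal A\text{ has }d(w,\gamma_j)\le2s.\tag{10}$$

Next we show that
$$|\mathcal A|\le(2p/\alpha^2)(5/s)^{d_0}.\tag{11}$$
If $d_0\ge p$, this follows from the volume bound for a separated set. Otherwise every $w\in\mathcal A$ has $w^\top\widehat M_ww\ge2\alpha$, and so $\operatorname{Var}f(w)\ge\alpha$.

Call $w,w'\in\mathcal A$ neighbors if $\operatorname{Cov}\{f(w),f(w')\}>\alpha^2/2=4\beta$. For such a pair, $\mu=w'^\top\widehat M_ww'\ge2\beta$. Admissibility gives $\|(\widehat M_w-\mu I)w'\|\le3\eta$, and therefore
$$\operatorname{dist}\{w',V(w)\}\le3\eta/\beta\le s/4 .$$
The projections of the neighbors of $w$ onto $V(w)$ are thus $s/2$-separated in its unit ball. So $w$ has at most $(5/s)^{d_0}$ neighbors, counting itself. Greedy selection gives at least $|\mathcal A|(5/s)^{-d_0}$ points of which no two are neighbors. Lemma 4 now yields (11).

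#### S3.4 *Screening*

Fix $w$ and condition on group 1. We have $W_i(w)w=(I-ww^\top)H_i(w)w$, and
$$\|W_i(w)w\|^2\le\|H_i(w)\|\,a_i(w)\le B^2(1+p/T).$$
By (a) with $x=c/\sigma^2$, replacing $S_i''$ with $\Sigma_i$ in $\widehat D(w)$ costs at most $\eta$, except with probability $2e^{-c/\sigma^2}$. By (b), replacing $H_i(w)$ with $\Sigma_i$ then costs at most $\eta/8$. The result is $\operatorname{ave}_2\{w^\top\Sigma_i^2w-f_i(w)^2\}$, which is within $\eta/6$ of $D(w)$ on $\mathcal E$. Since $\sigma^{-2}\le nT$,
$$P\big(\mathcal E,\ |\widehat D(w)-D(w)|>2\eta\ \big|\ \text{group 1}\big)\le6e^{-c_2/\sigma^2},$$
where $c_2$ does not depend on $c_1$.

Choose $c_1\le1$ with $c_1\log(5/s)\le c_2/2$. Let $N$ count the $w\in\mathcal A$ with $|\widehat D(w)-D(w)|>2\eta$. By (11),
$$E(N\mathbf 1_{\mathcal E})\le Cp\,e^{-c_2/(2\sigma^2)}\le Cp\sigma^2.\tag{12}$$

Call $j$ *found* if the final set $\mathcal B$ has a point within $\rho$ of $\gamma_j$. Call a kept point *spurious* if it is farther than $\rho$ from every $\gamma_j$. By (4), a spurious point has $D>32\eta$, so there are at most $N$ of them. On $\mathcal E$, an index can fail to be found in only four ways.

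1. It has $d_j>d_0$. By Lemma 3, at most $Cp/d_0\le C'p\sigma^2$ indices do.
2. Its point from (10) is not kept. That point has $D\le4\eta$ by (4), so this affects at most $N$ indices.
3. That point is kept but is displaced from $\mathcal B$ by a spurious point. No point lies within $1/2+\rho$ of two different $\gamma_j$, so this affects at most $N$ indices.
4. Its point is lost when $\mathcal B$ is trimmed. Before trimming, $\mathcal B$ has at most one point within $\rho$ of each $\gamma_j$, so $|\mathcal B|\le k+N$. This affects at most $N$ indices.

By (12),
$$E\big(\mathbf 1_{\mathcal E}\,\#\{j\text{ not found}\}\big)\le Cp\sigma^2.\tag{13}$$

#### S3.5 *Refinement*

Work on $\mathcal E$, and let $j$ be found by $w$. Write $\gamma=\pm\gamma_j$, with the sign chosen so that $\|w-\gamma\|\le\rho$. Put $V=V(w)$, $W_i=W_i(w)$, $A_i=\Sigma_i-\lambda_{ij}I$ and $e=\operatorname{dist}(\gamma,V)$.

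For a unit $v$, let $h=(I-\gamma\gamma^\top)v$. Since $A_i\gamma=0$,
$$\widetilde U_w(v)=(w^\top v)(\operatorname{ave}_3W_iA_i)h-\operatorname{ave}_3\{(w-\gamma)^\top A_ih\}W_iv .$$
By (7), $\|\operatorname{ave}_3W_iA_i-EA_i^2\|\le\eta+2\rho\le3\rho$. Also $0\preceq H_i(w)\preceq S_i'$, so every unit $g$ satisfies $\operatorname{ave}_3|g^\top W_iv|\le2\|\operatorname{ave}_3S_i'\|\le4$. Hence
$$\|\widetilde U_w(v)-(w^\top v)(EA_i^2)h\|\le7\rho\|h\| .$$
When $w^\top v\ge1/2$, Lemma 3 therefore gives
$$h^\top\widetilde U_w(v)\ge\delta\|h\|^2/4,\qquad\|\widetilde U_w(v)\|\le2\|h\|.\tag{14}$$
If also $v\in V$, then $\|(I-P_V)h\|\le e$, and (14) implies
$$\delta\|h\|/4\le\|P_V\widetilde U_w(v)\|+2e.\tag{15}$$

Let $z_j$ be the supremum of $\|P_V\{\widehat U_w(v)-\widetilde U_w(v)\}\|$ over unit $v\in V$. By (9), the vector $P_V\gamma/\|P_V\gamma\|$ is feasible in Step 3, and it has $\|h\|=e$. By (14), the minimizer $\widehat v$ thus satisfies $\|P_V\widetilde U_w(\widehat v)\|\le2e+2z_j$. Combining this with (9) and (15) gives
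$$e_j\le1-(\gamma^\top\widehat v)^2\le C(\xi^2+z_j^2).\tag{16}$$

It remains to bound $z_j$. It is at most the norm of the trilinear form on $V$ given by
$$(g,v,v')\mapsto\operatorname{ave}_3u_i^\top(S_i''-\Sigma_i)v,\qquad u_i=(w^\top v')W_ig-(g^\top W_iv')w .$$
For unit arguments, $\|u_i\|\le2\|W_ig\|\le2B(1+p/T)$, and
$$\|W_ig\|^2\le2B(1+p/T)\,g^\top S_i'g+2B^2 .$$

Now condition only on groups 1 and 2 and on $\mathcal F'$. On the event $\|\operatorname{ave}_3S_i'\|\le2$, which is $\mathcal F'$-measurable and contains $\mathcal E$, we have $\operatorname{ave}_3\|u_i\|^2\le C(1+p/T)$. The norm of a trilinear form is at most twice its maximum over three $1/6$-nets, each with at most $13^{\dim V}$ points. Part (a) with $x=8\dim V+t$ therefore gives
$$z_j\le C(\sigma\sqrt x+\sigma^2x)$$
with conditional probability at least $1-2e^{-t}$. Admissibility gives $1\le\dim V\le d_0\le\sigma^{-2}$, so the conditional mean of $z_j^2$ is at most $C\sigma^2\dim V$. By (9) and Lemma 3,
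$$E\Big(\mathbf 1_{\mathcal E}\sum_{j\text{ found}}z_j^2\Big)\le C\sigma^2\sum_jd_j\le Cp\sigma^2.\tag{17}$$

Finally, (16) shows that on $\mathcal E$, for every $r$,
$$L_r\le C\xi^2+\frac1r\Big(\#\{j\text{ not found}\}+C\sum_{j\text{ found}}z_j^2\Big).$$
Taking expectations and using (5), (8), (13) and (17),
$$EL_r\le C\Big(\varepsilon^2+\frac{p\sigma^2}r\Big)\le C'\Big(\frac p{nT}+\frac{p^2}{r\,nT^2}\Big).\qquad∎$$
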